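\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\LIS}{\textit{LIS}}

\title{A Short Proof that Longest-In-System is Stable\\ for Dependent Tasks at Every Rate Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the Adversarial Job Queueing model of Cholvi, Echag\"ue, Fern\'andez Anta and Thraves Caro, in which an adversary of rate $r$ feeds a set of servers with jobs made of dependent tasks. Job sizes, processing times and activation delays are bounded. Their stability theorem for the Longest-In-System policy requires $r$ to lie below a threshold that depends on the tasks. We give a short proof that works for every $r<1$, and so answers their question of whether some policy is universally stable. The proof looks at a slowest job and multiplies one inequality over its layers. The explicit delay bound in the original statement is false. We replace it with a bound exponential in the number of layers, and show that this growth is necessary when the number of servers is unrestricted. We also give a short proof of their theorem that feed-forward systems are stable for $r\le 1$ under every work-conserving, non-preemptive policy.
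\end{abstract}

\section{Introduction}

A request to a distributed system often breaks up into tasks that run on different servers and wait for each other's results. Cholvi, Echag\"ue, Fern\'andez Anta and Thraves Caro~\cite{CEFT} proposed the \emph{Adversarial Job Queueing} (AJQ) model for the worst-case study of such systems. An adversary decides when jobs arrive and what they contain, subject to a limit on the work sent to each server. The servers decide only the order in which they execute the available tasks. The question is whether the queues stay bounded, in which case the system is called stable.

Two general sufficient conditions for stability are given in~\cite{CEFT}.\footnote{All references to~\cite{CEFT} are to the arXiv version of October 2019.} Theorem~1 there, our main subject, concerns the policy \emph{Longest-In-System} (\LIS), which favors the oldest job. It asserts that jobs spend a bounded time in the system when the injection rate satisfies $r<T_{min}/(T_{max}+D_{max})$. Here processing times lie in $[T_{min},T_{max}]$ and activation delays are at most $D_{max}$. Theorem~3 there asserts stability for all $r\le1$ and all policies when the dependencies are feed-forward. We prove both stability results from the definitions.

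\subsection{Related Work}

AJQ extends the Adversarial Queuing Theory (AQT) of Borodin et al.~\cite{BKRSW}, where a job is a packet that follows a path. Andrews et al.~\cite{AAFKLL} proved that \LIS\ is stable in AQT for every $r<1$, and Blesa et al.~\cite{Blesa} extended this to continuous time, with packet lengths and propagation delays.

The argument of~\cite{AAFKLL} is the simplest earlier one that we know, and it is the pattern followed in~\cite{CEFT} and in~\cite{CCK}. It introduces an unknown bound $c$ on the ages of the packets present during the life of a given packet. It then derives and solves an inhomogeneous recurrence, with $c$ as a parameter, for the times at which that packet advances. Finally, it picks a threshold for $c$ and obtains a contradiction when the threshold is first exceeded. We keep the observation behind that recurrence, which is due to~\cite{AAFKLL}: the older competitors of a packet come from a window of injection times that shrinks as the packet ages. Andrews and Zhang~\cite{AZ} showed that the delay of \LIS\ in AQT can be exponential in the path length. Our Proposition~\ref{prop:lower} is a counterpart of their result.

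Induction along an acyclic network goes back at least to Cruz~\cite{Cruz}, and is used together with a busy-period estimate in~\cite{BKRSW,CEFT}. Our feed-forward proof uses the same induction. It charges blocked tasks to unfinished tasks upstream, much as is done in~\cite{CEFT} and, for another model, in~\cite{Li}.

\subsection{Our Work}

Two choices shorten the proof for \LIS. First, we examine only a job that stays at least as long as every older job. If it leaves at time $F$, its competitors at time $t$ come from a window of length $F-t$. The job is thus compared with itself, and there is no auxiliary age bound, no threshold to guess, and no argument by contradiction. Second, we follow the bound on the duration of the next layer, rather than the completion times. Each layer leaves at least a fraction $1-r$ of this bound, and its final value is a known constant. A product of these inequalities replaces the solution of the recurrence.

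Since we add up processing times instead of counting tasks, the proof needs only $r<1$ (Theorem~\ref{thm:lis}). This covers all the rates allowed in~\cite[Theorem~1]{CEFT}, and shows that AJQ has a universally stable policy, which was left open there.

Our delay bound differs from the one printed in~\cite{CEFT}, because that formula fails already for a single job (Proposition~\ref{prop:false}). Among bounds that do not depend on the number of servers, ours has the best possible exponential growth in the number of layers (Proposition~\ref{prop:lower}). Neither proposition is used in the stability proofs.

For feed-forward systems (Theorem~\ref{thm:ff}) the gain is more modest: one estimate replaces the four cases of~\cite{CEFT}. We do not revisit the instability results of~\cite{CEFT}, which are transferred from packet networks.

\section{Model}\label{sec:model}

We recall the model of~\cite{CEFT}. A system $(S,P,\cA)$ consists of a set $S$ of $n$ servers, a scheduling policy $P$ and an adversary $\cA$. Time is continuous, and the system is empty before time $0$. A \emph{job} is a set of at most $L$ tasks, injected together. Each task has a server, a \emph{processing time} in $[T_{min},T_{max}]$, where $T_{min}>0$, and an \emph{activation delay} in $[0,D_{max}]$. A task is \emph{pending} from its injection until its completion. A job is in the system as long as it has a pending task.

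\medskip\noindent{\bf Feasibility.}
Each task $k$ of a job $K$ comes with a family of subsets of $K$, its \emph{feasibility sets}. It is \emph{feasible} once $K$ has been injected and all the tasks in at least one of these sets are completed. A pending task that is not feasible is \emph{blocked}. After becoming feasible, a task waits for its activation delay, and is then \emph{active} until it is completed.

\medskip\noindent{\bf Doability.}
Layer $1$ of a job consists of the tasks that have $\emptyset$ as a feasibility set. Layer $i+1$ consists of the tasks outside layers $1,\dots,i$ that have a feasibility set contained in the union of those layers. All jobs are \emph{doable}, meaning that each task lies in some layer. We write $\Lambda\le L$ for the largest number of layers of a job.

\medskip\noindent{\bf Topologies.}
A task \emph{depends} on every member of each of its feasibility sets. The system is \emph{feed-forward} if its servers can be numbered $s_1,\dots,s_n$ so that tasks of $s_j$ depend only on tasks of $s_1,\dots,s_{j-1}$.

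\medskip\noindent{\bf Scheduling policy.}
A server executes one task at a time, without preemption, and the policy selects the next one among its active tasks. Policies are \emph{work conserving}: a server with an active task is never idle. \LIS\ selects a task whose job was injected earliest, with ties broken arbitrarily.

\medskip\noindent{\bf Adversary.}
The \emph{load} of a set of tasks is the sum of their processing times. Let $N_s(I)$ be the load of the tasks of server $s$ injected during the interval $I$. An \emph{$(r,b)$-adversary}, where $0<r\le1$ and $b>1$, satisfies
\begin{equation}\label{eq:adv}
N_s(I)\le r|I|+b\qquad\text{for all $s$ and $I$.}
\end{equation}
In particular, one job brings load at most $b$ to each server, and only finitely many jobs are injected by any given time. A finite initial backlog can be treated as injected at time $0$, by increasing $b$.

\begin{definition}
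A system is \emph{stable} if the number of active tasks at each server is bounded over time. A policy is \emph{universally stable} if every system that uses it against an $(r,b)$-adversary with $r<1$ is stable.
\end{definition}

\section{Stability of \LIS}\label{sec:lis}

We first record how long a feasible task can be kept waiting.

\begin{lemma}\label{lem:wait}
Under \LIS, let a task $k$ of a job $K$ be feasible at time $t$. Let $W$ be the load brought to the server of $k$ by the jobs that were injected no later than $K$ and are in the system at time $t$. Then $k$ is completed by time $t+D_{max}+T_{max}+W$.
\end{lemma}

\begin{proof}
The task $k$ becomes active by time $t+D_{max}$, and any task in service at that time ends within $T_{max}$. From then until $k$ is completed, the server is busy and executes only tasks counted in $W$.
\end{proof}

Since $W$ is finite, applying the lemma to one layer after another shows that every job is eventually completed.

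\begin{theorem}\label{thm:lis}
Let $(S,\LIS,\cA)$ be an AJQ system with an $(r,b)$-adversary, where $r<1$, and put $B=b+D_{max}+T_{max}$. Then every job spends at most
\[
C=\frac{B}{r}\left((1-r)^{-\Lambda}-1\right)
\]
time in the system, and no server ever has more than $(rC+b)/T_{min}$ pending tasks. In particular, \LIS\ is universally stable.
\end{theorem}

\begin{proof}
Among the finitely many jobs injected up to an arbitrary time, let $K$ be one that stays longest. It suffices to bound the stay of $K$. Let $t_0$ be its injection time, let $t_i$ be the first time at which its layers $1,\dots,i$ are all completed, and let $F$ be the last of these times. Put
\[
w(t)=r(F-t)+B.
\]
A job injected no later than $K$ stays at most $F-t_0$. If it is in the system at time $t_i$, it was therefore injected in $[\,t_i-(F-t_0),\,t_0\,]$, an interval of length $F-t_i$. By~\eqref{eq:adv}, such jobs bring load at most $r(F-t_i)+b$ to each server. All the tasks in layer $i+1$ of $K$ are feasible at time $t_i$, so Lemma~\ref{lem:wait} gives $t_{i+1}-t_i\le w(t_i)$. Hence
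\[
w(t_{i+1})=w(t_i)-r(t_{i+1}-t_i)\ge(1-r)\,w(t_i).
\]
There are at most $\Lambda$ layers, so $B=w(F)\ge(1-r)^{\Lambda}\,w(t_0)$, which is the inequality $F-t_0\le C$.

The tasks pending at any time $t$ were thus injected in $[t-C,t]$, and~\eqref{eq:adv} bounds their number.
\end{proof}

\section{Topological Stability}\label{sec:ff}

At rate $r=1$ a policy may keep a task waiting forever, so in this section we bound the backlog directly.

\begin{theorem}\label{thm:ff}
Let $(S,P,\cA)$ be a feed-forward AJQ system with any work-conserving, non-preemptive policy $P$ and an $(r,b)$-adversary, where $r\le1$. Then the number of pending tasks is bounded over time. In particular, the system is stable.
\end{theorem}

\begin{proof}
Suppose that $s_1,\dots,s_{j-1}$ together never have more than $M$ pending tasks, with $M=0$ for $j=1$. By induction, it suffices to bound the number of pending tasks of $s_j$ at an arbitrary time $t$.

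Let $u\le t$ be the least time such that $s_j$ works without interruption from $u$ to $t$ (possibly $u=t$), and put $v=u-D_{max}-1$. Let $X$ be the set of tasks of $s_j$ injected by time $t$ and not completed by time $u$. No task of $X$ was feasible at time $v$, since it would have kept $s_j$ busy from $u-1$ to $u$. So each task of $X$ was either injected in $(v,t]$ or blocked at time $v$. In the latter case, its job had a pending task on an earlier server at time $v$. There are at most $M$ such jobs, and each brings load at most $b$ to $s_j$.

By~\eqref{eq:adv}, the load of $X$ is at most $(t-v)+b+bM$. The server works only on $X$ from $u$ to $t$, so the work that remains for it at time $t$ is at most
\[
(t-v)+b+bM-(t-u)=D_{max}+1+b(M+1).
\]
Every pending task of $s_j$ other than the one in service contributes at least $T_{min}$ to this work, which bounds their number.
\end{proof}

\section{Job Properties that Affect the Delay}\label{sec:lower}

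This section explains why the number of layers appears in Theorem~\ref{thm:lis}. A \emph{chain} is a job whose tasks have processing time $1$ and activation delay $0$, and are ordered so that each becomes feasible when the previous one is completed.

\subsection{The Number of Layers Cannot be Omitted}

The bound on the stay of a job stated in~\cite[Theorem~1]{CEFT} is
\begin{equation}\label{eq:old}
\frac{D_{max}T_{min}+rb(T_{max}+D_{max})}{T_{min}-r(T_{max}+D_{max})}.
\end{equation}

\begin{proposition}\label{prop:false}
For all $0<r<1$ and $b>1$, there is a system $(S,\LIS,\cA)$ with an $(r,b)$-adversary and $r<T_{min}/(T_{max}+D_{max})$ in which a job stays longer than~\eqref{eq:old}.
\end{proposition}

\begin{proof}
Inject a single chain of $m>rb/(1-r)$ tasks on $m$ distinct servers. Then~\eqref{eq:adv} holds and $T_{min}/(T_{max}+D_{max})=1$. The job stays for time $m$, while~\eqref{eq:old} equals $rb/(1-r)$.
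\end{proof}

The number of layers is lost in the last equality of the proof of~\cite[Lemma~1]{CEFT}, which holds for one layer but not for more.

\subsection{The Growth is Exponential}

\begin{proposition}\label{prop:lower}
For all $0<r<1$ and $\Lambda\ge2$, there are a set of servers, of size depending on $r$ and $\Lambda$, and an $(r,2)$-adversary injecting chains of at most $\Lambda$ tasks, such that under \LIS\ some job stays at least $\bigl((1-r)^{-(\Lambda-1)}-1\bigr)/r$.
\end{proposition}

\begin{proof}
Consider all executions of \LIS, on any number of servers, in which an $(r,2)$-adversary injects finitely many chains of at most $\Lambda$ tasks, and no two tasks of a server are injected simultaneously. Call an integer $x$ \emph{$i$-attainable} if, in one of them, a job with at most $i$ tasks stays exactly $x$. We regard $0$ as attained by a job with no tasks. For $0\le i<\Lambda$, let $A_i$ be the largest integer such that $0,1,\dots,A_i$ are all $i$-attainable. It exists by Theorem~\ref{thm:lis}. Writing $A=A_{\Lambda-1}$, we have $0=A_0\le A_1\le\dots\le A$.

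Fix $i<\Lambda-1$, put $x=A_i$, and take any integer $q$ with $0\le q\le\lceil r(A-x)\rceil$. For $0\le j<q$, let $y_j=\lfloor j/r\rfloor+1$. These integers are distinct, and $x+y_j\le A$ because $j<r(A-x)$. By shifting $q+1$ executions in time and running them on disjoint sets of servers, we can therefore arrange that the following jobs all finish at time $x$:
\begin{itemize}
\item a job $K$ with at most $i$ tasks, injected at time $0$;
\item for each $0\le j<q$, a job with at most $\Lambda-1$ tasks, injected at time $-y_j$.
\end{itemize}
(A final common shift makes all times nonnegative.) Append to each of these jobs a last task on one new server. The other servers are unaffected. Any $m\ge2$ of the times $0,-y_0,\dots,-y_{q-1}$ span at least $(m-2)/r$, so~\eqref{eq:adv} holds with $b=2$ at the new server too. That server executes the $q$ older tasks first, and $K$ now stays exactly $x+q+1$.

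Letting $q$ vary shows that $A_{i+1}-A_i\ge w_i$, where $w_i=r(A-A_i)+1$. Hence $w_{i+1}\le(1-r)w_i$, and $1=w_{\Lambda-1}\le(1-r)^{\Lambda-1}(rA+1)$. This is the required lower bound on $A$.
\end{proof}

For these systems $B=3$, and the bound of Theorem~\ref{thm:lis} exceeds that of Proposition~\ref{prop:lower} by a factor of at most $6/(1-r)$, whatever the value of $\Lambda$.

\section{Future Work}

The construction in Proposition~\ref{prop:lower} uses many servers. It does not decide whether, for fixed $r<1$ and fixed $b$, $T_{min}$, $T_{max}$ and $D_{max}$, the delay of \LIS\ is polynomial in $n$ and $L$ together. The problem raised in~\cite{CEFT} of characterizing the topologies that are stable against every bounded adversary is also not settled by our arguments.

\end{document}
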